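# Nearly Instance-Optimal Wasserstein Confidence Intervals for Off-policy Evaluation on Metric Spaces

Claude

*Autonomous unpublished manuscript*

Wang, Gao and Zha (2020) used Wasserstein robust and optimistic values to bound the value of a policy in a finite Markov decision process with a known behavior policy. We construct such bounds on an arbitrary Polish state-action space, for models whose rewards are Lipschitz and whose transitions are Lipschitz in total variation. The interval is computable in polynomial time and has the nominal coverage at every sample size. The log may be adaptive, the behavior policy may be unknown, and the two policies need not overlap. Under persistent exploration, the expected length is controlled by a regularized Wasserstein distance from the target visitation distribution to the data. We prove that the same quantity bounds from below the length of every behavior-agnostic interval, separately for each transition kernel, target policy and sampling distribution. The two bounds differ by a factor of order $(1-\gamma)^{-1}$ in length and, for independent data, by a factor of order $(1-\gamma)^{-2}\log^3 n$ in sample size. No constant depends on the metric space.

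## 1. Introduction

Before a new treatment rule or controller is deployed, its performance must often be judged from records produced by another policy. This is the problem of *off-policy evaluation* (OPE). When mistakes are costly, one wants a confidence interval (CI) that is valid for the data at hand and no longer than those data require.

Wang et al. (2020, Theorem 2) obtain a finite-sample CI from dependent trajectories by placing a Wasserstein ball around the empirical transition law at each state. They assume finitely many states and actions and known policy ratios. Their failure probability involves the smallest positive transition probability, and their endpoints contain a remainder that depends on the true model. They observe that their length bound loses a factor $\sqrt{|\mathcal S|}$, and they leave large and continuous spaces open.

Three difficulties arise on a general space.

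(I) The target policy may visit only state-action pairs that never occur in the log. Then there is no density ratio, and coverage must be measured by distance.

(II) One can replace a target pair by a nearby logged pair. Along a trajectory, however, later pairs reveal earlier outcomes, so the choice of neighbors is correlated with the noise.

(III) Each replacement perturbs the next state, which may make the next replacement worse. A direct recursion for these errors grows exponentially with the horizon.

We address them with an online auction. Mass that represents the target policy waits for a nearby logged transition, and accepts larger distances the longer it waits. When it is matched, a fraction equal to its current bid is discarded. This toll prevents errors from compounding, since mass that has strayed from the target law can be discarded only once. Write $H=1/(1-\gamma)$. Our contributions are the following.

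- We give a CI that is valid under every logging rule (Theorem 1). It is computed by the auction and by linear programming.
- We bound its expected length by $O(H)$ times a transport modulus, on every metric space and without overlap (Theorem 2). The procedure is not told the modulus, the dimension or the exploration parameters.
- We prove a lower bound in terms of the same modulus at each instance with nondegenerate Bernoulli rewards (Theorem 3). With $n$ independent transitions, our CI is at most $O(H)$ times as long as any valid CI based on order $n/(H^2\log^3 n)$ transitions, even one tailored to that instance.
- On finite spaces the factor $\sqrt{|\mathcal S|}$ disappears (Corollary 1). We also obtain optimal rates, up to logarithms, when the logger avoids the target's actions (Corollary 2), and we cover changing environments (Section 5.3).

### Related Work

**Confidence intervals for OPE.** Feng et al. (2021) give finite-sample CIs for arbitrary adaptive logs, using reproducing kernel Hilbert spaces. Our Assumption 1 is theirs. Our endpoints also have the form of their dual bound, which rests on the flow identity used by Liu et al. (2018) and Jiang and Huang (2020). For Lipschitz classes, Tang et al. (2020) treat deterministic rewards and transitions, and bound the length by the covering radius of the data. Duan et al. (2020) obtain $\chi^2$-type bounds in tabular and linear models. Haußmann et al. (2026) study fitted Q-iteration with continuous actions and adaptive data. We know of no earlier CI for stochastic multi-step problems on general metric spaces with a matching instance-wise lower bound.

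**Replay and matching.** Artificial trajectories were assembled from nearest neighbors by Fonteneau et al. (2010), who bound bias and variance for independent transitions, and from queues of stored transitions by Mandel et al. (2016). Giegrich et al. (2023) prove consistency of nearest-neighbor resampling for episodic data. We borrow rising bids from auction algorithms (Bertsekas 1988) and from matching with delays (Emek et al. 2016). Predictable weights for adaptive data appear in Deshpande et al. (2018).

**One-step problems.** For $\gamma=0$ and a fixed design, our modulus expresses the classical trade-off between worst-case bias and variance (Donoho 1994, Kallus 2020, Armstrong and Kolesár 2021). Our lower bound adapts the arguments of Pratt (1961) and Armstrong and Kolesár (2018). Mou et al. (2023) and Khan et al. (2023) study one-step evaluation without overlap, and Lang et al. (2026) relate nearest-neighbor weights to optimal transport. What is new here is that the one-step modulus, evaluated at the *unknown* visitation distribution, can nearly be attained in a multi-step problem from an adaptive log.

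Section 2 describes the model, Section 3 defines the interval, and Section 4 constructs its weights. Section 5 contains the statistical guarantees. All proofs are in the appendices.

## 2. Off-Policy Evaluation

Let the state-action space $\mathcal X=\mathcal S\times\mathcal A$ be Polish under a known metric $c\le1$. A model consists of a mean reward $r:\mathcal X\to[0,1]$ and a transition kernel $P(\cdot\mid x)$. The discount factor $\gamma\in(0,1)$, the initial distribution $d_0$ and the target policy $\pi$ are known.

Let $\nu$ be the law of the first state-action pair under $\pi$, and let $P_\pi$ be the induced kernel on $\mathcal X$. For a measure $\xi$ write $\xi(f)=\int f\,d\xi$, and write $|\xi|$ for its mass when $\xi\geq0$. The visitation distribution and the value are
$$d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P_\pi^t,\qquad R_\pi=d_\pi(r)=(1-\gamma)\nu(Q),$$
where $Q=r+\gamma P_\pi Q$ takes values in $[0,H]$. Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes a universal constant that may change between displays.

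The log consists of $n\ge2$ transitions $(x_i,r_i,s_i')$ in chronological order. The evaluator draws $a_i'\sim\pi(\cdot\mid s_i')$ and sets $y_i=(s_i',a_i')$. It also draws $n$ independent pairs from $\nu$, with empirical distribution $\hat\nu$. Let $\mathcal F_i$ be generated by these initial pairs and the first $i$ triples $(x,r,y)$, and put $\mathcal G_i=\sigma(\mathcal F_{i-1},x_i)$.

**Assumption 1.** *Given $\mathcal G_i$, the reward $r_i\in[0,1]$ has mean $r(x_i)$, and $s_i'$ has law $P(\cdot\mid x_i)$.*

This places no restriction on how $x_i$ is chosen from the past. In particular, the log may be one trajectory or several.

**Assumption 2.** *For all $x,x'\in\mathcal X$,*
$$|r(x)-r(x')|\le c(x,x'),\qquad \mathrm{TV}\big(P(\cdot\mid x),P(\cdot\mid x')\big)\le c(x,x').$$

Here $\mathrm{TV}$ takes values in $[0,1]$. Every finite or countable model satisfies Assumption 2 with the discrete metric. The usual Hölder conditions on continuous models (Ortner and Ryabko 2012) correspond to $c(x,x')=\min\{1,L_0\|x-x'\|^\sigma\}$ with $\sigma\in(0,1]$. The policy $\pi$ need not be continuous.

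Let $\mathcal V$ be the set of 1-Lipschitz functions from $\mathcal X$ to $[0,1]$. Assumption 2 gives $|Q(x)-Q(x')|\le(1+\gamma H)c(x,x')=Hc(x,x')$, so
$$Q/H\in\mathcal V.\tag{1}$$

## 3. Robust and Optimistic Off-Policy Evaluation

Fix $\alpha\in(0,1/4]$, and put $L=\lceil\log_2n\rceil$ and $\ell=\log(2L/\alpha)$. For each $\lambda\in\{2,4,\dots,2^L\}$, Section 4 constructs weights $w_i\ge0$ such that $w_i$ is $\mathcal G_i$-measurable. Their violation of the stationary equation and their noise margin are
$$\Delta=(1-\gamma)\hat\nu+\sum_iw_i(\gamma\delta_{y_i}-\delta_{x_i}),\qquad \eta=\frac\lambda8\Big(\|w\|^2+\frac1n\Big)+\frac\ell\lambda .$$
The robust and optimistic values are
$$\mathcal L_\lambda=\sum_iw_ir_i+H\Big(\min_{f\in\mathcal V}\Delta(f)-\eta\Big),\qquad \mathcal U_\lambda=\sum_iw_ir_i+H\Big(\max_{f\in\mathcal V}\Delta(f)+\eta\Big).\tag{P}$$
We report
$$I=[0,1]\cap\bigcap_\lambda[\mathcal L_\lambda,\mathcal U_\lambda],$$
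and denote its length by $|I|$.

## 4. Tractable Construction of the Weights

Set
$$T=\lceil HL\rceil,\qquad J=LT,\qquad B=64T,\qquad k=\lfloor n/(3J)\rfloor .$$
Cut the first $3Jk$ transitions into $3J$ consecutive *blocks* of length $k$. Given $\lambda=2^\Lambda$, define the *bids* $b_j=2^j/\lambda$ for $0\le j<\Lambda$.

The algorithm maintains finite lists of weighted atoms in $\mathcal X$, called *cohorts*. For $1\le p\le2J$, cohort $p$ bids $b_j$ during block $p+j$. Later cohorts never bid.

---

**Algorithm 1** Ascending Auction with Tolls

1. Put $(1-\gamma)\hat\nu/J$ in each of cohorts $1,\dots,J$. Leave the others empty, and set all $v_{ij}=0$.
2. For $i=1,\dots,3Jk$, and for each cohort $p$ that bids some $b_j$ at time $i$:
   - Remove from cohort $p$ as much mass as possible within distance $b_j$ of $x_i$, oldest atoms first, up to a total of $b_j/\lambda$. Let $v_{ij}$ be the amount removed.
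   - Add the atom $\gamma(1-b_j)v_{ij}\delta_{y_i}$ to cohort $p+\Lambda$.
3. Return $w_i=\sum_j(1-b_j)v_{ij}$.

---

Cohort $p+\Lambda$ is complete before it starts to bid, so $v_{ij}$ is $\mathcal G_i$-measurable. Each cohort has at most $2n$ atoms, and all runs together take $O(n^2\log^2n)$ arithmetic operations and distance evaluations. A Lipschitz function on the support of $\Delta$ extends to $\mathcal X$ with the same constant and bounds. Hence the problems in (P) are linear programs with at most $3n$ variables.

Let $v_i=\sum_jv_{ij}$, and define the *discarded mass*
$$D=\sum_{i,j}b_jv_{ij}+(\text{mass never removed from cohorts }1,\dots,2J).$$
This single quantity controls both bias and variance.

**Lemma 1.** *We have $D\le1$, $\ \lambda\sum_{i,j}v_{ij}^2\le D$, $\ \lambda\sum_iv_i^2\le4D$, and*
$$\mathcal U_\lambda-\mathcal L_\lambda\le H\Big(4D+\frac{2\ell+1}\lambda+\frac\lambda{4n}\Big).$$

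We compare the auction with an oracle that may know the model and see the entire log. A *routing* for block $p$ assigns to each $z\in\mathcal X$ nonnegative numbers $K_p(z,i)$, indexed by $i$ in that block, whose sum is at most one. It may use extra randomness. Its cost at $z$, and its load under a finite signed measure $\xi$, are
$$h_p(z)=\sum_iK_p(z,i)c(z,x_i)+1-\sum_iK_p(z,i),\qquad(\xi K_p)_i=\int K_p(z,i)\,\xi(dz).$$
Let $\mathcal H_p=\mathcal F_{(p-1)k}$ be the history before block $p$. For a bounded measurable function $\kappa$ on $\mathcal X^2$, write $\kappa(\xi,\xi')=\iint\kappa\,d\xi\,d\xi'$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose there are routings $K_p$, a random function $\bar h:\mathcal X\to[0,1]$ and a deterministic function $\kappa:\mathcal X^2\to[0,1/B]$ such that, for each block $p$, almost surely:*

(I) *$\mathbb P(h_p(z)\ge b\mid\mathcal H_p)\le\mathbb P(\bar h(z)\ge b)$ for all $z$ and $b$;*

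(II) *$\mathbb E[\|\xi K_p\|^2\mid\mathcal H_p]\le\kappa(\xi,\xi)$ for all finite signed measures $\xi$.*

*Then, with $V=\kappa(d_\pi,d_\pi)/J+1/n$,*
$$\mathbb E|I|\le CH\Big(\mathbb E\,d_\pi(\bar h)+\sqrt{\ell V}\Big).$$

The bound evaluates the oracle only under $d_\pi$. The log may cover the rest of the space arbitrarily poorly, even though matching errors can send mass there.

## 5. Uncertainty Quantification

### 5.1. Coverage and Length for Adaptive Trajectories

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb P(R_\pi\in I)\ge1-\alpha$. The conclusion remains true if Assumption 2 is replaced by (1).*

No valid interval can be short unless the log is informative. We express this by the following condition.

**Assumption 3.** *There are an integer $\tau\ge1$ and a sub-probability measure $\mu$ such that, for $0\le i\le n-\tau$, almost surely*
$$\frac1\tau\sum_{t=1}^\tau\mathbb P(x_{i+t}\in\cdot\mid\mathcal F_i)\ge\mu(\cdot).$$

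Independent pairs with law $\mu$ satisfy this with $\tau=1$. So does a Markov chain with a $\tau$-step Doeblin minorization. For i.i.d. episodes of length $T_0$, one can take $\tau=2T_0$ and let $\mu$ be half the average visitation law of an episode. The logger may be nonstationary and history-dependent. The interval $I$ uses neither $\tau$ nor $\mu$.

Complete $\mu$ to a probability measure $\bar\mu$ by placing its missing mass on an extra point $\partial$, at distance one from all of $\mathcal X$. A draw of $\partial$ means that nothing is observed. Let $W$ be the 1-Wasserstein distance for $c$. Define the *transport modulus*
$$\omega(X_{1:q};\varepsilon)=\min_{w\ge0,\ \sum_jw_j=1}\Big\{W\Big(d_\pi,\sum_{j=1}^qw_j\delta_{X_j}\Big)+\varepsilon\sqrt q\,\|w\|\Big\},\qquad\omega_q(\varepsilon)=\mathbb E\,\omega(X_{1:q};\varepsilon),\tag{2}$$
where $X_1,\dots,X_q$ are independent with law $\bar\mu$. The first term charges for moving the target's visits onto the data. The second charges for relying on few data points. The modulus is nondecreasing in $\varepsilon$ and lies between $\varepsilon$ and $1+\varepsilon$. It can be small even when $d_\pi$ and $\mu$ are mutually singular.

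Our main result is the following.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that*
$$q:=\Big\lfloor\frac{n}{384\,\tau LT^2}\Big\rfloor\ge1,$$
*so that $q\asymp n/(\tau H^2\log^3n)$. Then*
$$\mathbb E|I|\le CH\,\omega_q\Big(\sqrt{\tau\ell/n}\Big).$$

### 5.2. Optimality at Each Instance

Call an interval procedure *honest* if it covers $R_\pi$ with probability at least $1-\alpha$ whenever Assumptions 1 and 2 hold and the sequence of logged pairs is deterministic. Every procedure that is valid for all logging rules is honest.

Call a model *nondegenerate* if it satisfies Assumption 2, its mean reward is $\frac12$-Lipschitz with values in $[\frac14,\frac34]$, and its rewards are Bernoulli and independent of the next state given the pair. There is no further condition on $P$.

**Theorem 3.** *Fix any nondegenerate model, any $\pi$, $d_0$ and $\mu$, and an integer $q\ge\log(1/\alpha)$. Draw $q$ independent points from $\bar\mu$, and observe an independent transition at each one other than $\partial$. Then every honest interval $I_q'$ satisfies*
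$$\mathbb E|I_q'|\ge\frac1{35}\,\omega_q\Big(\sqrt{\log(1/\alpha)/q}\Big).$$
*Consequently, if Assumptions 1–3 hold and this $q$ is the one in Theorem 2, then*
$$\mathbb E|I|\le CH\inf_{I_q'\ \mathrm{honest}}\mathbb E|I_q'|.\tag{3}$$

The infimum in (3) is taken after the instance is fixed. The comparison concerns behavior-agnostic procedures. A method that is valid only for one known behavior policy may be shorter.

**Remark 1 (The factor $H$).** The factor $H$ in Theorem 2 is necessary. Take states $\{0,1\}$ and actions $\{a,a'\}$. Distinct pairs are at distance $1/H$ if they share a state, and at distance one otherwise. The reward equals the state, and the initial state is 1. The target plays $a$, while the log contains only $(1,a')$.

In one model both states are absorbing. A second model differs only in that $(1,a)$ moves to state 0 with probability $1/H$. The logs have the same law, but the values are $1$ and $1/(1+\gamma)$. An honest interval therefore has expected length at least $(1-2\alpha)\gamma/(1+\gamma)$ for every $n$. In the first model, $\omega_q(\varepsilon)=1/H+\varepsilon$.

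### 5.3. Finite Spaces, Weak Overlap and Changing Environments

We first return to the setting of Wang et al. (2020).

**Corollary 1.** *Let $\mathcal X$ be finite with the discrete metric, and let Assumption 1 hold. Let $\mu$ be a probability vector with $k\min_x\mu(x)\ge2B$. Suppose that for each $p$, given $\mathcal H_p$, with probability at least $1-\delta$ block $p$ visits every $x$ at least $k\mu(x)/2$ times. Then*
$$\mathbb E|I|\le CH\Bigg(\delta+\sqrt{\frac\ell n\sum_x\frac{d_\pi(x)^2}{\mu(x)}}\Bigg).$$

For one trajectory of an ergodic chain on $\mathcal X$ with stationary law $\mu$, the probability $\delta$ decays exponentially in $k$. If $d_\pi/\mu$ is bounded, the length is then $O(H\sqrt{\ell/n})$ for large $n$, with no factor $\sqrt{|\mathcal S|}$. The length bound of Wang et al. (2020, Proposition 4) uses only visit counts, so it also applies to some logs that Corollary 1 does not cover.

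Next we evaluate the modulus when the two distributions have different local dimensions. Let $\mathsf B(z,\rho)$ denote the closed ball of radius $\rho$.

**Corollary 2.** *Let $m\ge0$ and $u\ge\max\{m,1\}$. Suppose that $d_\pi(\mathsf B(z,\rho))\asymp\rho^m$ and $\mu(\mathsf B(z,\rho))\asymp\rho^u$, uniformly over $z\in\operatorname{supp}d_\pi$ and $\rho\in(0,1]$. Then, for $\varepsilon\in(0,1]$,*
$$\omega_q(\varepsilon)\asymp q^{-1/u}+\varepsilon^{2/(2+u-m)}.$$
*For fixed $\gamma,\alpha,\tau$, the bounds of Theorems 2 and 3 at sample size $n$ are therefore both of order $n^{-1/u}+n^{-1/(2+u-m)}$, up to logarithmic factors.*

For example, let $\mathcal S=[0,1]^{d_S}$, $\mathcal A=[0,1]^{d_A}$ and $c(x,x')=\|x-x'\|_\infty^\sigma$. Let $\pi$ be deterministic and Lipschitz, with a state visitation density bounded above and below. Suppose $\mu$ has density of order $\|a-\pi(s)\|_\infty^\beta$, where $\beta\geq0$ measures how strongly the logger avoids the target action. Then $m=d_S/\sigma$ and $u=(d_S+d_A+\beta)/\sigma$, and the rate is
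$$n^{-\sigma/(d_S+d_A+\beta)}+n^{-\sigma/(2\sigma+d_A+\beta)}.$$

**Remark 2 (Changing environments).** Suppose each transition comes from an observed environment $e$, possibly chosen adaptively, and that deployment takes place in environment $e^*$. Treat $e$ as part of the action, and let the target always select $e^*$. Suppose each environment satisfies Assumption 2 for a metric $c_0$, and that rewards and transition laws differ between environments by at most a metric $c_1(e,e')$. Then Theorems 1–3 apply with $c=\min\{1,c_0+c_1\}$. The interval thus pools the available environments nearly optimally, in the sense of (3), even if $e^*$ is never observed.

## 6. Concluding Remarks

The transport modulus (2) determines how short a behavior-agnostic CI can be, up to a factor $O(H)$ in length and a factor $O(\tau H^2\log^3n)$ in sample size. We do not know the smallest possible loss in sample size, and we have not optimized the constants. Our length guarantee uses smoothness in total variation. For dynamics that are Lipschitz only in Wasserstein distance, Theorem 1 still applies under (1), but an analogue of Theorem 2 remains open.

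## References

Armstrong TB, Kolesár M (2018) Optimal inference in a class of regression models. *Econometrica* 86(2).

Armstrong TB, Kolesár M (2021) Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89(3).

Bertsekas DP (1988) The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research* 14.

Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. *ICML*.

Donoho DL (1994) Statistical estimation and optimal recovery. *Annals of Statistics* 22(1).

Duan Y, Jia Z, Wang M (2020) Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.

Emek Y, Kutten S, Wattenhofer R (2016) Online matching: Haste makes waste! *STOC*.

Feng Y, Tang Z, Zhang N, Liu Q (2021) Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. *ICLR*; arXiv:2103.05741.

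Fonteneau R, Murphy SA, Wehenkel L, Ernst D (2010) Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Giegrich M, Oomen R, Reisinger C (2023) K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

Haußmann M, Çelikok MM, Kandemir M (2026) Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791.

Jiang N, Huang J (2020) Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kallus N (2020) Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

Khan S, Saveski M, Ugander J (2023) Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812.

Lang J, Zhang Q, Liu Y (2026) Minimum Wasserstein distance estimator under covariate shift: Closed-form, super-efficiency and irregularity. arXiv:2601.07282.

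Liu Q, Li L, Tang Z, Zhou D (2018) Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Mandel T, Liu YE, Brunskill E, Popović Z (2016) Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Mou W, Ding P, Wainwright MJ, Bartlett PL (2023) Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv preprint.

Ortner R, Ryabko D (2012) Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*.

Pratt JW (1961) Length of confidence intervals. *Journal of the American Statistical Association* 56.

Tang Z, Feng Y, Zhang N, Peng J, Liu Q (2020) Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*; arXiv:2010.15392.

Wang J, Gao R, Zha H (2020) Reliable off-policy evaluation for reinforcement learning. arXiv:2011.04102; published in *Operations Research*.

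## Appendix EC.1: Proofs for Section 4

Fix $\lambda=2^\Lambda$. Let $m_p$ be the measure formed by everything ever placed in cohort $p$. For $p\le 2J$ it is $\mathcal H_p$-measurable.

### EC.1.1. Proof of Lemma 1

By construction,
$$|m_p|\le\frac{1-\gamma}J\,1\{p\le J\}+\gamma|m_{p-\Lambda}|,$$
where $m_p=0$ for $p<1$ and for $p>2J+\Lambda$. Summing over $p$ gives $\sum_p|m_p|\le1$, so $D\le1$. Mass placed in a cohort $p\le J$ needs more than $J/\Lambda\ge T$ transfers to pass cohort $2J$. Hence
$$\sum_{p>2J}|m_p|\le\gamma^T\le e^{-L}\le1/\lambda .$$

The cap $\lambda v_{ij}\le b_j$ gives $\lambda\sum_{i,j}v_{ij}^2\le D$. Since $\sum_{j'\le j}b_{j'}\le2b_j$, it also gives
$$\lambda v_i^2\le2\sum_jv_{ij}\sum_{j'\le j}\lambda v_{ij'}\le4\sum_jb_jv_{ij}.$$
Thus $\lambda\|w\|^2\le\lambda\sum_iv_i^2\le4D$.

Finally, $\Delta=\sum_pm_p-\sum_iw_i\delta_{x_i}$. Let $f\in\mathcal V$. A unit of mass at $z$ that is removed at step $(i,j)$ contributes
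$$f(z)-(1-b_j)f(x_i)\in[-b_j,2b_j]$$
to $\Delta(f)$. A unit that is never removed contributes a number in $[0,1]$. Therefore $-D\le\Delta(f)\le2D+1/\lambda$. Adding $2\eta\le D+\lambda/(4n)+2\ell/\lambda$ to the length of this range completes the proof. □

### EC.1.2. Proof of Proposition 1

We first mark the part of the mass that still follows the target dynamics, and call it *faithful*. The marking is used only in the analysis.

Initial atoms are entirely faithful. A removal from an atom takes faithful and unfaithful mass in proportion. Let $u_{ij}$ be the faithful part of the measure removed at step $(i,j)$. Let $\theta(z,x,\cdot)\in[0,1]$ be a jointly measurable density of $P_\pi(\cdot\mid z)\wedge P_\pi(\cdot\mid x)$ with respect to $P_\pi(\cdot\mid x)$. The faithful part of the new atom is defined as
$$a_{ij}=\gamma(1-b_j)\Big(\int\theta(z,x_i,y_i)\,u_{ij}(dz)\Big)\delta_{y_i}.$$
The mass that loses its mark at this step is
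$$e_{ij}=\gamma(1-b_j)|u_{ij}|-|a_{ij}|\ge0.$$
The measure $u_{ij}$ is $\mathcal G_i$-measurable and is supported within distance $b_j$ of $x_i$. Drawing the next action from $\pi$ does not increase total variation. Assumptions 1 and 2 therefore give
$$\bar a_{ij}:=\mathbb E[a_{ij}\mid\mathcal G_i]\le\gamma u_{ij}P_\pi,\qquad\mathbb E[e_{ij}\mid\mathcal G_i]\le b_j|u_{ij}|.\tag{EC.1}$$

Let $g_p\le m_p$ be the faithful part of cohort $p$, which is $\mathcal H_p$-measurable for $p\le2J$. Let $D^g$ be the faithful part of $D$. That is, $D^g$ equals $\sum_{i,j}b_j|u_{ij}|$ plus the faithful mass never removed from cohorts $1,\dots,2J$.

**Lemma EC.1.** $\mathbb ED\le2\,\mathbb ED^g$.

*Proof.* Put $Z=\sum_{i,j}(1-b_j)(v_{ij}-|u_{ij}|)$. Counting unfaithful mass as it leaves cohorts $1,\dots,2J$ or remains in them, and then as it enters any cohort, we get
$$Z+D-D^g=\sum_{p\le2J}|m_p-g_p|\le\sum_p|m_p-g_p|=\gamma Z+\sum_{i,j}e_{ij}.$$
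So $D-D^g\le\sum_{i,j}e_{ij}$. By (EC.1), the last sum has expectation at most $\mathbb ED^g$. □

**Lemma EC.2.** *For $1\le p\le2J$ there are $\mathcal H_p$-measurable signed measures $N_p$ with mean zero such that $g_p\le d_\pi/J+N_p$ and, for every measurable $\kappa:\mathcal X^2\to[0,1/B]$,*
$$\sum_{p\le2J}\mathbb E\,\kappa(N_p,N_p)\le\frac1B\Big(\frac{H\,\mathbb ED}\lambda+\frac1n\Big).$$

*Proof.* For $p\ge1$ let $S_p$ be the set of steps $(i,j)$ with $i$ in block $p+j$. For $p<1$ set $S_p=\emptyset$ and $g_p=0$. Since $\sum_{S_p}u_{ij}\le g_p$, (EC.1) yields
$$g_p\le\frac{1-\gamma}J\,1\{p\le J\}\,\hat\nu+\gamma g_{p-\Lambda}P_\pi+\sum_{S_{p-\Lambda}}(a_{ij}-\bar a_{ij}).$$
Define the nonnegative kernel
$$G_p=\frac{1-\gamma}J\sum_{t\ge0:\ 1\le p-t\Lambda\le J}\gamma^tP_\pi^t .$$
Its mass is at most $1/J$, and $\nu G_p\le d_\pi/J$. Iterating the recursion gives $g_p\le\nu G_p+N_p$, where
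$$N_p=(\hat\nu-\nu)G_p+\sum_{t\ge0}\gamma^t\sum_{S_{p-(t+1)\Lambda}}(a_{ij}-\bar a_{ij})P_\pi^t .$$

Cohorts $p-\Lambda,p-2\Lambda,\dots$ bid in disjoint blocks, all before block $p$. So each time $i$ occurs at most once in this sum, and $N_p$ is an $\mathcal H_p$-measurable sum of martingale differences. By bilinearity, the cross terms in $\mathbb E\,\kappa(N_p,N_p)$ vanish.

For a random nonnegative measure $\xi$ with mean $\bar\xi$,
$$\mathbb E\,\kappa(\xi-\bar\xi,\xi-\bar\xi)=\mathbb E\,\kappa(\xi,\xi)-\kappa(\bar\xi,\bar\xi)\le\mathbb E|\xi|^2/B .$$
Apply this to each of the $n$ initial draws, and conditionally on $\mathcal G_i$ to $a_{ij}P_\pi^t$, whose mass is at most $v_{ij}$. We obtain
$$\mathbb E\,\kappa(N_p,N_p)\le\frac1B\Big(\frac1{nJ^2}+\sum_{t\ge0}\gamma^{2t}\sum_{S_{p-(t+1)\Lambda}}\mathbb Ev_{ij}^2\Big).$$
Now sum over $p\le2J$. The sets $S_p$ are disjoint, $J\ge2$, and $\sum_t\gamma^{2t}\le H$. The bound $\sum_{i,j}v_{ij}^2\le D/\lambda$ from Lemma 1 finishes the proof. □

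*Proof of Proposition 1.* For $p\le2J$, let $g_{pj}\le g_p$ be the faithful mass still waiting in cohort $p$ at the end of block $p+j$. Because $b_j=1/\lambda+\sum_{j'<j}b_{j'}$ and $1=1/\lambda+\sum_{j<\Lambda}b_j$,
$$D^g=\sum_{p\le2J}\Big(\frac{|g_p|}\lambda+\sum_jb_j|g_{pj}|\Big).$$

Suppose $g_{pj}$ has positive mass at $z$. Every $i$ in block $p+j$ was then either farther than $b_j$ from $z$ or filled to its cap. In both cases,
$$b_j\le c(z,x_i)+\lambda v_{ij}.$$
Average this with weights $K_{p+j}(z,i)$, and use $b_j\le1$ for the missing weight. The result is $b_j\le h_{p+j}(z)+\lambda\sum_iK_{p+j}(z,i)v_{ij}$. It follows that
$$b_j\le b_j1\{h_{p+j}(z)\ge b_j/2\}+2\lambda\sum_iK_{p+j}(z,i)v_{ij}.$$
The right side is nonnegative for every $z$. Integrate against $g_{pj}$ and use $g_{pj}\le g_p\le d_\pi/J+N_p$. This gives $D^g\le1/\lambda+A_1+A_2+A_3$, where
$$A_1=\sum_{p\le2J}\sum_jb_j\,g_p\{h_{p+j}\ge b_j/2\},$$
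$$A_2=\frac{2\lambda}J\sum_{p\le3J}\sum_i(d_\pi K_p)_i\,v_i,\qquad A_3=2\lambda\sum_{p\le2J}\sum_j\sum_i(N_pK_{p+j})_i\,v_{ij}.$$
Each sum over $i$ runs over the block of the routing concerned.

For $A_1$, condition on $\mathcal H_{p+j}$, apply (I), and then use $\mathbb Eg_p\le d_\pi/J$. Since $\sum_jb_j1\{y\ge b_j/2\}\le4y$ for $y\ge0$,
$$\mathbb EA_1\le8\,\mathbb E\,d_\pi(\bar h).$$

For $A_2$, use $2xy\le32x^2+y^2/32$ with $x=(d_\pi K_p)_i/J$ and $y=v_i$. By (II) and Lemma 1,
$$\mathbb EA_2\le\frac{96\lambda\,\kappa(d_\pi,d_\pi)}J+\frac{\mathbb ED}8 .$$

For $A_3$, use $2xy\le8x^2+y^2/8$. As $N_p$ is $\mathcal H_{p+j}$-measurable, (II) applies to it. Lemmas 1 and EC.2, together with $B\ge64H\Lambda$, give
$$\mathbb EA_3\le\frac{8\Lambda}B\Big(H\,\mathbb ED+\frac\lambda n\Big)+\frac{\mathbb ED}8\le\frac{\mathbb ED}4+\frac\lambda{8n}.$$

Combining these bounds with Lemma EC.1,
$$\mathbb ED\le\frac34\,\mathbb ED+\frac2\lambda+16\,\mathbb E\,d_\pi(\bar h)+192\lambda V .$$
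Since $D\le1$, we may rearrange. Lemma 1 then shows that, for every $\lambda$ in the grid,
$$\mathbb E|I|\le CH\Big(\mathbb E\,d_\pi(\bar h)+\lambda V+\frac\ell\lambda\Big).$$

If $\ell V\ge1$, the proposition follows from $|I|\le1$. Otherwise $2<\ell<\sqrt{\ell/V}<1/V\le n$. Some $\lambda$ in the grid is then within a factor of two of $\sqrt{\ell/V}$, and this choice gives the claim. □

## Appendix EC.2: Proofs for Section 5

### EC.2.1. Proofs for Section 5.1

*Proof of Theorem 1.* Fix $\lambda$. By the definition of $\Delta$,
$$\sum_iw_ir_i+\Delta(Q)-R_\pi=(1-\gamma)(\hat\nu-\nu)(Q)+\sum_iw_i\big(r_i+\gamma Q(y_i)-Q(x_i)\big).$$
Denote the right side by $HM$. The first part of $M$ is a sum of $n$ independent centered variables, each with range of length at most $1/n$. Given $\mathcal G_i$, the $i$th term of the second part is centered. Its range has length at most $w_i$, because $r_i+\gamma Q(y_i)\in[0,H]$. Applying Hoeffding's lemma successively,
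$$\mathbb E\exp\Big(\pm\lambda M-\frac{\lambda^2}8\Big(\|w\|^2+\frac1n\Big)\Big)\le1 .$$
Markov's inequality gives $\mathbb P(|M|>\eta)\le2e^{-\ell}=\alpha/L$. If $|M|\le\eta$, then (1) implies $R_\pi\in[\mathcal L_\lambda,\mathcal U_\lambda]$. A union bound over the $L$ values of $\lambda$ completes the proof. □

*Proof of Theorem 2.* Put $\varepsilon=\sqrt{\tau\ell/n}$ and $\omega=\omega_q(\varepsilon)$. We construct routings that satisfy the hypotheses of Proposition 1. Since $q=\lfloor n/(6JB\tau)\rfloor\ge1$, we have
$$2Bq\tau\le k,\qquad JBq\ge\frac n{12\tau}.$$

*Independent points.* In block $p$, take $2Bq$ disjoint consecutive windows of length $\tau$. In each window choose an index uniformly at random. By Assumption 3, the conditional law $\mu'$ of the chosen pair, given the history before the window, dominates $\mu$. Keep the pair with probability $d\mu/d\mu'$ evaluated at that pair, and otherwise replace it by $\partial$. Use fresh independent randomness for these choices.

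The resulting point has law $\bar\mu$ given the history before its window and all earlier auxiliary choices. Thus, given $\mathcal H_p$, the $2Bq$ points are independent with law $\bar\mu$.

*Routing within a group.* For a $q$-tuple $X$ and a measurable map $K$ from $\mathcal X$ to the probability simplex in $\mathbb R^q$, set
$$\Phi(K)=\int\sum_jK(z,j)c(z,X_j)\,d_\pi(dz)+\varepsilon\sqrt q\,\|d_\pi K\|.$$
Disintegrating transport plans shows that $\inf_K\Phi(K)=\omega(X;\varepsilon)>0$. Fix a sequence of such maps that is dense in $L^1(d_\pi)$, and select the first one with $\Phi\le2\omega(X;\varepsilon)$. This selection is measurable in $X$.

Divide the $2Bq$ points into $B$ groups, each consisting of two $q$-tuples $X'$ and $X''$. In each group use the tuple with the smaller modulus, together with its selected map. Then $\Phi^2\le4\,\omega(X';\varepsilon)\,\omega(X'';\varepsilon)$. By independence,
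$$\mathbb E\Phi^2\le4\omega^2,\qquad\mathbb E\Phi\le2\omega .$$

*Averaging over groups.* Let $\bar K(z)\in\mathbb R^{2Bq}$ give weight $1/B$ to each of the $B$ selected maps. Obtain $K_p$ by deleting the coordinates whose point is $\partial$. Deletion cannot increase the norm of a load. It leaves the cost unchanged, because unassigned weight and weight sent to $\partial$ both cost one.

Let $\bar h(z)$ be the transport cost of $\bar K(z)$ for an i.i.d. sample from $\bar\mu$, and set $\kappa(z,z')=\mathbb E\langle\bar K(z),\bar K(z')\rangle$. Conditions (I) and (II) then hold. Different groups use disjoint coordinates, so
$$0\le\kappa\le\frac1B,\qquad\mathbb E\,d_\pi(\bar h)\le2\omega,\qquad\kappa(d_\pi,d_\pi)\le\frac{4\omega^2}{Bq\varepsilon^2}.$$
Therefore
$$\ell V\le\frac{4\ell\omega^2}{JBq\varepsilon^2}+\frac\ell n\le48\omega^2+\varepsilon^2\le49\omega^2,$$
and Proposition 1 gives the result. □

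### EC.2.2. Proof for Section 5.2

*Proof of Theorem 3.* Put $t=\sqrt{\log(1/\alpha)}$ and $\varepsilon=t/\sqrt q\le1$. Condition on the points $X=X_{1:q}$. The function $F(w)=W(d_\pi,\sum_jw_j\delta_{X_j})$ is convex and continuous on the simplex. Let $w^*$ minimize $F(w)+t\|w\|$, and define
$$f(z)=\min_j\Big\{c(z,X_j)+\frac{t\,w_j^*}{\|w^*\|}\Big\}.$$
This function is 1-Lipschitz, and
$$0\le f\le1+\frac t{\sqrt q}\le2,\qquad\sum_jf(X_j)^2\le t^2 .$$

Let $w'$ be the law of the first minimizing index when $z\sim d_\pi$. Convexity of $F$ and optimality of $w^*$ along the segment toward $w'$ give
$$F(w')-F(w^*)+t\,\frac{\langle w^*,w'-w^*\rangle}{\|w^*\|}\ge0 .$$
Consequently,
$$d_\pi(f)\ge F(w')+t\,\frac{\langle w^*,w'\rangle}{\|w^*\|}\ge F(w^*)+t\|w^*\|=\omega(X;\varepsilon).$$

For $\theta\in[0,1/16]$, keep the transitions and replace the Bernoulli mean $r$ by $r+\theta f\in[1/4,7/8]$. The new model satisfies Assumption 2 and has value $R_\theta=R_\pi+\theta\,d_\pi(f)$. Let $\mathbb P_\theta$ be the law of the observations at the fixed points $X$. The inequality $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ yields
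$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{64}7\,\theta^2t^2\le\frac{t^2}{28}.$$

Honesty gives $\mathbb P_\theta(R_\theta\notin I_q')\le\alpha$. Applying the data-processing inequality to this event,
$$\mathbb P_0(R_\theta\notin I_q')\le\frac{t^2/28+\log2}{\log(1/\alpha)}\le\frac{15}{28}.$$
By Fubini's theorem,
$$\mathbb E\big[|I_q'|\ \big|\ X\big]\ge d_\pi(f)\int_0^{1/16}\mathbb P_0(R_\theta\in I_q')\,d\theta\ge\frac{13}{448}\,\omega(X;\varepsilon)\ge\frac{\omega(X;\varepsilon)}{35}.$$
Averaging over $X$ proves the first claim.

For (3), note that $\ell\le(L+1)\log(1/\alpha)$. With $q$ as in Theorem 2,
$$\frac{\tau\ell}n\le\frac\ell{384Lq}\le\frac{\log(1/\alpha)}q .$$
The claim now follows from Theorem 2 and the monotonicity of $\omega_q$ in $\varepsilon$. □

### EC.2.3. Proofs for Section 5.3

*Proof of Corollary 1.* On the stated event, route each $z$ uniformly to its visits in block $p$. Off that event, set $K_p=0$. The hypotheses of Proposition 1 hold with $\bar h$ equal to a Bernoulli variable of mean $\delta$, constant in $z$, and with
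$$\kappa(z,z')=\frac{2\cdot1\{z=z'\}}{k\mu(z)}\le\frac1B .$$
Let $\chi=\sum_xd_\pi(x)^2/\mu(x)$, which is at least one. Since $k\ge n/(6J)$, we have $V=2\chi/(kJ)+1/n\le13\chi/n$. □

*Proof of Corollary 2.* Implied constants may depend on $m$, $u$ and the constants in the hypothesis. Write $\mathcal Z=\operatorname{supp}d_\pi$.

*Upper bound.* Set $\rho=\max\{q^{-1/u},\varepsilon^{2/(2+u-m)}\}\le1$ and $M=\lceil q\rho^u\rceil\le q$. Route each $z\in\mathcal Z$ uniformly to its $M$ nearest points, and let $\rho_M(z)$ be the distance to the farthest of them.

Suppose $\mu(\mathsf B(z,y))\ge ay^u$ for $y\le1$. Then $a\,c(z,X_1)^u$ is stochastically dominated by a uniform variable on $[0,1]$. Comparing order statistics gives $a\,\mathbb E\rho_M(z)^u\le M/(q+1)$. By Jensen's inequality,
$$\mathbb E\rho_M(z)\lesssim\rho,\qquad\mathbb E\rho_M(z)^m\lesssim\rho^m .$$

Two points $z,z'$ share a neighbor only if $c(z,z')\le2\max\{\rho_M(z),\rho_M(z')\}$. The load $w$ of this routing under $d_\pi$ therefore satisfies
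$$\mathbb E\|w\|^2\le\frac2M\,\mathbb E\int d_\pi\big(\mathsf B(z,2\rho_M(z))\big)\,d_\pi(dz)\lesssim\frac{\rho^{m-u}}q .$$
Hence $\omega_q(\varepsilon)\lesssim\rho+\varepsilon\rho^{(m-u)/2}\lesssim\rho$.

*Lower bound.* Fix $z\in\mathcal Z$. A union bound shows that, with probability at least $1/2$, every $X_j$ is at distance at least a constant times $q^{-1/u}$ from $z$. Every transport plan costs at least $\int\min_jc(z,X_j)\,d_\pi(dz)$, so $\omega_q(\varepsilon)\gtrsim q^{-1/u}$.

Now set $\rho=\varepsilon^{2/(2+u-m)}$. A maximal $\rho$-separated subset of $\mathcal Z$ has $O(\rho^{-m})$ points, by the lower bound on the $d_\pi$-mass of balls. The open $\rho$-neighborhood of $\mathcal Z$ therefore has $\mu$-mass $O(\rho^{u-m})$. By Markov's inequality, with probability at least $1/2$ it contains $O(q\rho^{u-m})$ of the $X_j$.

On this event, consider any weights $w$. If at least half of their mass lies outside the neighborhood, the Wasserstein term in (2) is at least $\rho/2$. Otherwise the Cauchy–Schwarz inequality gives $\varepsilon\sqrt q\,\|w\|\gtrsim\varepsilon\rho^{(m-u)/2}=\rho$. Thus $\omega_q(\varepsilon)\gtrsim\rho$. □
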